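# Quadratic Utility from Finitely Many Indifferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** For complete and transitive preferences over lotteries on $n+1\ge 3$ prizes, I impose Independence only when two lotteries are mixed with their own midpoint. Indifference among $n(n+3)/2$ full-support lotteries in general position then forces a quadratic utility representation. Neither continuity nor monotonicity is assumed. With four or more prizes, almost every tuple of lotteries is in general position. For the nontrivial preferences so characterized, fewer indifferences do not imply continuity.

## 1 Introduction

Bauch (2024) shows that, under Independence, finitely many indifferent lotteries spanning a hyperplane imply continuity and hence expected utility. His argument translates that hyperplane across the simplex. I ask whether finitely many indifferences can still imply continuity when indifference sets are curved and translation is unavailable.

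The answer is yes. I retain one instance of Independence, which I call Midpoint Independence: if a biased coin decides between two lotteries, the decision maker wants the better lottery on the likelier side. Suppose that she is indifferent among $n(n+3)/2$ lotteries in general position, so that they determine a quadric $\{Q=0\}$. Then her entire preference is represented by $Q$, by $-Q$, or by a constant. With three prizes, five full-support lotteries on an ellipse suffice, provided no two are antipodal. With four prizes, almost any nine lotteries do.

The closest result is the axiomatization of quadratic utility by Chew, Epstein and Segal (1991). They show that continuous, monotone, mixture symmetric preferences consist of quadratic regions and a Betweenness region. Midpoint Independence extends their Strong Mixture Symmetry to strict comparisons, and I borrow their idea of recognizing conics from midpoints of chords. Segal (2023) weakens the quantifier in mixture symmetry, but keeps continuity. Without continuity, Hausner (1954) obtains lexicographic expected utility and Nakamura (2002) a lexicographic quasilinear extension. Ozbek (2024), like Bauch, derives expected utility from finitely many indifferences. I know of no earlier derivation of quadratic utility from a mixture symmetry axiom without a continuity, solvability or Archimedean assumption. The main difficulty is that, with four or more prizes, the segments joining the given lotteries typically do not cross, so the given indifferences cannot simply be chained.

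Section 2 states the axioms and the representation theorem. Section 3 shows that the number of indifferences is optimal and that several weaker conditions fail. All proofs are in the appendix.

## 2 Framework and Analysis

The prizes are $0,\dots,n$, where $n\ge2$. A lottery $p$ is identified with $(p(1),\dots,p(n))$. The lotteries thus form a simplex $\mathcal L\subseteq\mathbb R^n$, whose interior $\mathcal L^\circ$ consists of the full-support lotteries. A *weak preference* $\succeq$ is a complete and transitive relation on $\mathcal L$.

**Axiom** (Midpoint Independence, MI). For all $p,q\in\mathcal L$ and $\alpha\in(0,1]$, with $r=\frac12p+\frac12q$,
$$p\succeq q\iff \alpha p+(1-\alpha)r\succeq\alpha q+(1-\alpha)r .$$

Equivalently, for each $\beta\in(\frac12,1]$, we have $p\succeq q$ if and only if $\beta p+(1-\beta)q\succeq(1-\beta)p+\beta q$. Geometrically, shrinking a pair towards its midpoint preserves its ranking. The axiom is implied by Betweenness, and so by Independence.

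A *quadratic function* is a polynomial of degree at most two on $\mathbb R^n$. On $\mathcal L$, these are exactly the functions $\sum_{i,j=0}^n u(i,j)p(i)p(j)$. They form a vector space of dimension $N+1$, where
$$N:=n(n+3)/2 .$$
Since $Q(m+v)-Q(m-v)=2\langle\nabla Q(m),v\rangle$, every quadratic utility $Q$ satisfies MI. So does every lexicographic ordering by several quadratic functions.

Call a quadratic function $Q$ *curved* if

- **(C1)** $Q$ is not constant on any hyperplane that meets $\mathcal L^\circ$, and
- **(C2)** $Q$ has finitely many maximizers and minimizers in $\mathcal L$.

Lotteries $p_1,\dots,p_N\in\mathcal L^\circ$ are *in general position* if there is a curved $Q$ such that

- **(G1)** the quadratic functions vanishing at all $p_i$ are exactly the multiples of $Q$, and
- **(G2)** $Q(m)\neq0$ and $\nabla Q(m)\ne0$ at every midpoint $m=\frac12p_i+\frac12p_j$, $i\neq j$.

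These conditions concern only the location of the lotteries and make no reference to $\succeq$.

**Axiom** (Indifferent Points on a Quadric, IQ). There are $p_1\sim\dots\sim p_N$ in general position.

**Theorem 1.** *For a weak preference $\succeq$ on $\mathcal L$, the following are equivalent:*

*(i) $\succeq$ satisfies MI and IQ.*

*(ii) $\succeq$ is represented by a curved quadratic function or by a constant.*

*In that case, if $Q$ is the function determined by the lotteries in IQ, then one of $Q$, $-Q$ and $0$ represents $\succeq$.*

Under MI, the $N-1$ indifferences in IQ and one further comparison therefore identify the whole preference. The next result describes how mild general position is.

**Proposition 1.**

*(a) If $Q$ is curved, some level set of $Q$ contains $N$ lotteries in general position.*

*(b) If $n\geq3$, almost every tuple in $(\mathcal L^\circ)^N$ is in general position.*

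*(c) If $n=2$, any five distinct points of $\mathcal L^\circ$ on an ellipse, no two of them antipodal, are in general position.*

The proof of the theorem studies how $\succeq$ ranks lotteries with equal values of $Q$. If a small open piece of one level set is indifferent, the representation spreads over the simplex. Otherwise, MI forces the ranking within level sets to have a locally Lipschitz index. The derivatives of this index produce a second quadric through $N$ points close to the given lotteries, which (G1) rules out.

## 3 Relation to Weaker Conditions

The number of indifferences cannot be lowered, wherever they are placed and even if all strict comparisons are known.

**Proposition 2.** *Let a curved quadratic function represent $\succeq$, and fix at most $N-2$ indifferent pairs. Some weak preference satisfies MI, agrees with these indifferences and with every strict comparison of $\succeq$, and is not mixture continuous.*

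Curvature is essential. Example 1 of Bauch (2024) is a discontinuous preference with an indifferent hyperplane, and it satisfies Betweenness and thus MI. Accordingly, expected utility functions are not curved, and Theorem 1 complements his theorem without containing it. The next two examples show that neither (C1) nor (C2) can be omitted.

**Example 1.** Let $n=2$ and $Q=\ell_1\ell_2$, where $\ell_1(p)=p(1)-\frac12$ and $\ell_2(p)=1+p(2)$. Rank the region $\{\ell_1<0\}$ by $Q$. Place $\{\ell_1\ge0\}$ above it and rank it lexicographically by $(\ell_1,\ell_2)$.

MI holds within each region. In a pair from different regions, the better lottery has the larger value of both $Q$ and $\ell_1$. This survives shrinking, so MI holds throughout. Five distinct, nearby points of $\mathcal L^\circ$ on a hyperbola $Q=c<0$ are indifferent and meet every requirement except (C1). Yet the preference is discontinuous. The construction persists when the five points are perturbed, so for $n=2$ a generic indifferent tuple need not imply continuity.

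**Example 2.** Let $n=3$ and $Q(p)=(p(1)-\frac14)^2+(p(2)-\frac14)^2$. Rank by $Q$, but break ties among the minimizers by $p(3)$. This preference is discontinuous and satisfies MI. The proof of Proposition 1(a) supplies nine indifferent lotteries meeting every requirement except (C2).

Finally, MI cannot be replaced by its counterpart for indifferences, which is the axiom of Chew, Epstein and Segal (1991).

**Axiom** (Strong Mixture Symmetry, SMS). If $p\sim q$, then $\beta p+(1-\beta)q\sim(1-\beta)p+\beta q$ for all $\beta\in[0,1]$.

**Example 3.** Let $n\geq3$ and take $p_1,\dots,p_N$ in general position, no four coplanar. Let them form one indifference class. On each open segment between two of them, let every pair of mirror images about the midpoint form a class. Let all other classes be singletons, and order the classes arbitrarily. Then SMS and IQ hold. All classes are finite, so no quadratic function represents the preference.

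I leave open whether (G2) and the full-support requirement can be dropped.

## A Proofs

The lemmata will also be applied to plane sections, so I state them more generally. Let $D\subseteq\mathbb R^n$, $n\ge2$, be nonempty, open and convex, and let $\succeq$ be a weak preference on $D$ satisfying MI. Let $Q$ be a quadratic function that is not constant on any hyperplane meeting $D$. No relation between $Q$ and $\succeq$ is assumed. Write
$$Q(x+v)=Q(x)+\langle\nabla Q(x),v\rangle+Q_2(v).$$

The critical points of $Q$, if any, form an affine subspace on which $Q$ is constant. It misses $D$ or has codimension at least two. Hence $D^*:=\{x\in D:\nabla Q(x)\ne0\}$ is connected and dense in $D$.

A *level* is a level set of $Q$ in $D^*$, and a *patch* is a nonempty relatively open subset of a level. A vector is *tangent at* $x$ if it is orthogonal to $\nabla Q(x)$. A *chord* is a pair $x\neq y$ in $D$ with $Q(x)=Q(y)$, or equivalently, with $y-x$ tangent at the midpoint. It is *proper* if $Q_2(y-x)\ne0$. As $\langle\nabla Q(x),y-x\rangle=-Q_2(y-x)$, this means that its line crosses the level transversally at both ends. Preference symbols between sets apply to all their elements.

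I use two facts throughout.

- **(F1)** A hyperplane meets each patch in a nowhere dense set, since otherwise $Q$ would be constant on it. Thus each $x\in D^*$ forms proper chords with a dense subset of its level. It also has a tangent vector $v$ with $Q_2(v)\neq0$.
- **(F2)** All chords on the line through a proper chord have the same midpoint. By MI they are ranked alike: all are indifferent, or the end in one fixed direction is always better. Nearby lines meet nearby levels close to both ends of the chord, in smoothly varying points.

**Lemma A1.** *A quadratic function $R$ that vanishes on a patch of level $c$ is a multiple of $Q-c$.*

*Proof.* Take a proper chord of the patch, with direction $v$. After subtracting a multiple of $Q-c$, we may assume that $R$ is affine on all lines parallel to $v$. It has two zeros on each such line near the chord. So it vanishes on an open set. ∎

*Proof of Proposition 1.* (a) Let $D=\mathcal L^\circ$ and take a patch of some level $c$ inside a ball in $D^*$. Choose points in it successively. Given $k<N$ points, some quadratic $R$ that is not a multiple of $Q-c$ vanishes at them. By Lemma A1 and (F1), the next point can be chosen off the zeros of $R$ and so as to form proper chords with the earlier points. The resulting $N$ points impose independent conditions, which gives (G1) for $Q-c$. Properness and the choice of the ball give (G2).

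(b) Evaluate the $N+1$ monomials at a tuple. The signed maximal minors of this matrix are the coefficients of a quadratic function $Q$ vanishing on the tuple, and (G1) holds if $Q\neq0$. Require (G2), and that $Q_2$ be nondegenerate on the direction space of every positive-dimensional face of $\mathcal L$, including $\mathcal L$. These requirements say that finitely many polynomials in the tuple are nonzero. By (a), they hold for some tuple on a sphere, so they hold almost everywhere.

They imply (C2), since the relative interior of each face contains at most one critical point of the restriction of $Q$ to it. They imply (C1), since constancy on a hyperplane forces $Q_2$ to have rank at most $2<n$.

(c) Here $Q_2$ is definite, which gives (C1) and (C2). No three of the points are collinear, which gives (G1). The midpoints lie strictly inside the ellipse and differ from its center, which gives (G2). ∎

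*Proof of Proposition 2.* Let $Q$ be the representation. The quadratic functions taking equal values within each given pair form a space of dimension at least three. Choose one, $R$, outside the span of $1$ and $Q$, and rank lexicographically by $(Q,R)$. Only discontinuity needs proof.

By Lemma A1, some patch contains $x,y$ with $R(x)>R(y)$. On a short segment from $y$ in the direction $\nabla Q(y)$, every point other than $y$ is better than $x$, whereas $y$ is worse. ∎

I now turn to the theorem. A patch is *indifferent* if all its points are indifferent to one another.

**Lemma A2.** *If some patch is indifferent, there is $\sigma\in\{-1,0,1\}$ such that $\sigma Q$ represents $\succeq$ near every point of $D^*$.*

*Proof.* Let $T$ be the union of all indifferent patches.

*Step 1: $T$ is open.* Let $m\in T$ and take a proper chord $(m,z)$ in an indifferent patch. By (F2), chords on all nearby lines are indifferent. Two points near $m$ on a common level are therefore indifferent to a common point near $z$. So all chords near $m$ are indifferent, and $T$ is open.

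By MI, every chord with midpoint in $T$ is indifferent. Moving one end along its level keeps the midpoint in $T$. Hence the ends of such a chord belong to $T$ whenever they belong to $D^*$.

*Step 2: $T=D^*$.* Let $m_k\in T$ converge to $m\in D^*$. Choose a tangent $v$ at $m$ with $Q_2(v)\ne0$, so short that the ball of radius $4|v|$ about $m$ lies in $D^*$. Changing the sign of $Q$ if necessary, assume $Q_2(v)>0$. Choose tangents $v_k\to v$ at $m_k$. By Step 1, $m_k+uv_k\in T$ for $|u|\le1$ and large $k$.

For $z$ near $m$, consider
$$g_z(u)=\langle\nabla Q(m+uv),\,z-m-uv\rangle .$$
We have $g_z(1)<0$, because $g_m(1)=-2Q_2(v)$. Suppose $g_z$ is positive somewhere in $[-1,1]$. For large $k$, the analogous function for $(m_k,v_k)$ then has a zero $u$. So $z$ equals $m_k+uv_k$ or is an end of a chord with that midpoint, and $z\in T$. This applies if $\langle\nabla Q(m),z-m\rangle>0$, by taking $u=0$. It also applies if $z=m+\tau v$ with small $\tau\ne0$, by taking $u=\tau/2$.

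For small $\tau>0$, the points $m\pm\tau v$ are joined within their level by an arc $m+uv+\psi(u)\nabla Q(m)$, where $\psi(u)>0$ for $|u|<\tau$. The arc lies in $T$ and is connected, so it is indifferent. Its ends lie in indifferent patches. By (F2), all lines near $m+\mathbb Rv$ carry indifferent chords.

Choose $z\neq m$ on the level of $m$ such that the line $mz$ is in this open set of lines. All points near $m$ on its level are indifferent to $z$, so $m\in T$. Connectedness gives $T=D^*$.

*Step 3: the ranking of levels.* Take an open ball $V\subseteq D^*$ in which all chords are indifferent. The ranking of $x,y\in V$ with $Q(x)>Q(y)$ depends only on
$$M=\tfrac12(Q(x)+Q(y)),\qquad d=\tfrac12(Q(x)-Q(y))>0 .$$
Shrinking the pair by a factor $t$ replaces $(M,d)$ by $(M-(1-t^2)k,\,td)$, where
$$k=\tfrac14Q_2(x-y)=\tfrac14\bigl(2d-\langle\nabla Q(y),x-y\rangle\bigr).$$
By (F1), $k$ varies as $x$ moves along a suitable short path in its level. Transferring this path to nearby levels gives an open interval $I$ such that every $k\in I$ occurs for every $(M',d')$ near $(M,d)$.

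Fix $k_0\in I$. Each $(M',d')$ close enough to $(M,d)$ can be shrunk to $(M-\frac34k_0,\frac d2)$, using $t=d/(2d')$ and some $k$ near $k_0$. The ranking is thus locally constant on the connected set of possible pairs $(M,d)$. Hence some $\sigma Q$ represents $\succeq$ on $V$. Since $D^*$ is connected, $\sigma$ is the same everywhere. ∎

A set $U\subseteq D$ is an *upper set* if $y\succeq x\in U$ implies $y\in U$. Call $\succeq$ *tame* if, for every upper set $U$, every patch contains a patch lying in $U$ or in its complement. Tameness turns out to be automatic. I first show this in the plane.

**Lemma A3.** *If $n=2$, then $\succeq$ is tame.*

*Proof.* Fix $m_0\in D^*$. For $m$ near $m_0$, choose a unit tangent $e(m)$ continuously. Set $t(m)=1,0,-1$ according as $m+\varepsilon e(m)$ is better than, indifferent to, or worse than $m-\varepsilon e(m)$. By MI, the choice of $\varepsilon>0$ is irrelevant.

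*Step 1: a triangle of chords.* For $o$ near $m_0$, we have $\lambda:=Q_2(e(o))\neq0$ by (F1). There is a unique vector $e'(o)$, continuous in $o$, such that
$$Q(o+\xi e(o)+\zeta e'(o))=Q(o)+\lambda(\xi^2+\zeta)+\kappa\zeta^2$$
for some $\kappa$. Use $(\xi,\zeta)$ as coordinates at $o$, and let $L_o$ be the tangent line $\zeta=0$. Put $f(u)=t(u,0)$ and $g(\zeta)=t(0,\zeta)$. The points
$$x=(u+w,-2uw),\qquad y=(u-w,2uw),\qquad z=(w-u,2uw)$$
have the same value of $Q$. The pairs $xy$, $xz$, $yz$ have midpoints $(u,0)$, $(w,0)$, $(0,2uw)$. Moreover,
$$x-y=2w(1,-2u),\qquad x-z=2u(1,-2w),\qquad y-z=2(u-w)(1,0).$$
For $|u|,|w|<\rho$, with $\rho>0$ independent of $o$, transitivity yields
$$0<w<u,\quad f(w)\ne f(u)\quad\Longrightarrow\quad g(2uw)=\operatorname{sgn}(f(w)-f(u)),\tag{1}$$
$$w<0<u,\quad f(w)=f(u)\quad\Longrightarrow\quad g(2uw)=f(u).\tag{2}$$

*Step 2: $f$ is locally constant on $(-\rho,\rho)$ outside a finite set.* By symmetry, consider positive arguments. For $\theta\in\{0,1\}$, let $\chi(s)$ be the indicator of $f(\exp s)\ge\theta$. Suppose $\chi$ fails to be locally constant at three points. Then there are disjoint open intervals $I_1,I_2,I_3$ and $s_i,s_i+d_i\in I_i$ with $\chi(s_i)\ne\chi(s_i+d_i)$.

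Call $d$ a *period on* $I_i$ if $\chi(s+d)=\chi(s)$ whenever $s,s+d\in I_i$. Every $d$ is a period on at least one of the intervals. Otherwise, two of them show a change in the same direction:
$$\chi(s)=\chi(s')\ne\chi(s+d)=\chi(s'+d),$$
with $s,s+d$ in the left interval and $s',s'+d$ in the right one. Applying (1) to $(w,u)=(\exp s,\exp(s'+d))$ and to $(\exp(s+d),\exp s')$ gives $g$ opposite signs at one point.

For a positive integer $M$, consider the seven numbers $(d_1+jd_2+j^2d_3)/M$, $j=1,\dots,7$. Three of them are periods on the same $I_i$. Let $M$ be divisible by the Vandermonde determinants of all triples from $\{1,\dots,7\}$. By Cramer's rule, $d_i$ is an integer combination of these three periods. If $M$ is large, the steps are so small that they can be ordered into a walk from $s_i$ to $s_i+d_i$ inside $I_i$. Thus $\chi(s_i)=\chi(s_i+d_i)$, a contradiction.

*Step 3: $t$ is constant on open sets arbitrarily near $m_0$.* In the coordinates at $m_0$, the nearby horizontal lines are the lines $L_o$ with $o=(0,\zeta)$. Apply Step 2 to them, and then Baire's theorem, using intervals with rational endpoints. This gives an open rectangle $O=I\times J$ arbitrarily near $m_0$, with $0\notin I$, and a value $\tau$ such that $t=\tau$ on $I\times\{\zeta\}$ for a dense set of $\zeta\in J$.

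For $o\in O$, the line $L_o$ is not horizontal. So $t=\tau$ on a dense subset of $L_o\cap O$ and, by Step 2, at all but finitely many of its points.

Given $m\in O$, take $o=m+\varepsilon e'(m)$ with small $\varepsilon>0$. In the coordinates at $o$, we have $m=(0,\zeta)$ with small $\zeta<0$. Choose $u\in(\sqrt{-\zeta},2\sqrt{-\zeta})$ such that $u$ and $w=\zeta/(2u)$ avoid the exceptions. Then (2) gives $t(m)=\tau$.

*Step 4: tameness.* Suppose an upper set $U$ and its complement are both dense in a patch. Take a short proper chord of the patch, with midpoint $m_0\in D^*$. By Step 3 and (F2), a nonempty open set of nearby chords $(x,y)$ of the patch is ranked alike. But this set contains a pair with $x\in U$, $y\notin U$, and a pair with $x\notin U$, $y\in U$. ∎

Call $p\in D^*$ *regular* if there are a neighborhood $V$ of $p$ and an open cone $C$, containing a nonzero tangent $v$ at $p$, such that $y\succ x$ for all chords in $V$ with $y-x\in C$.

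**Lemma A4.** *Let $\succeq$ be tame, with no indifferent patch.*

*(a) Given $y\in D$, every patch contains a patch that is strictly better or strictly worse than $y$. Moreover, every patch contains a point $y$ and patches $A^+\succ y\succ A^-$.*

*(b) Regular points are dense in $D^*$.*

*(c) Let $p_0$ lie in a patch $P$. Let finitely many points $y_j$ form proper chords with $p_0$, each with $y_j\succ P$ or $y_j\prec P$. Then there are a regular point $p$ and points $y_j'$ on its level, arbitrarily close to $p_0$ and $y_j$, such that the $y'_j$ satisfy the same comparisons with some patch $P'\ni p$.*

*Proof.* (a) For the first claim, apply tameness to $\{x:x\succ y\}$ and then to $\{x:x\succeq y\}$.

For the second, fix a patch $A$. Let $\Lambda$ consist of those $y\in A$ for which $\{x\in A:x\preceq y\}$ is nowhere dense in $A$. I claim that $\Lambda$ is meager. This is clear if it is nowhere dense. Otherwise, a countable dense subset $\{y_k\}$ of $\Lambda$ is somewhere dense, so each $y\in\Lambda$ is worse than some $y_k$. Then $\Lambda$ is covered by the nowhere dense sets $\{x\in A:x\preceq y_k\}$.

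The same holds for the reversed preference. By Baire's theorem, there is $y\in A$ whose weakly better and weakly worse sets are both somewhere dense in $A$. Apply the first claim where they are dense.

(b) In a small patch, take $A^+\succ A^-$ and a proper chord from $A^-$ to $A^+$. By (F2), all nearby lines are ranked in the same direction. Its midpoint is therefore regular.

(c) Choose a regular $p$ near $p_0$. Its cone provides points $p^\pm$ close to $p$ on its level and a patch $P'\ni p$ with $p^+\succ P'\succ p^-$. If $y_j\succ P$, consider the line through $y_j$ and $p^+$. It meets $P$, and it meets the level of $p$ in a point $y_j'$ near $y_j$. By (F2), $y_j'\succ p^+$. If $y_j\prec P$, use $p^-$. ∎

A regular point $p$ provides a measuring scale. Choose a smooth map $\gamma(c,s)$ near $(Q(p),0)$ with
$$Q(\gamma(c,s))=c,\qquad\gamma(Q(p),0)=p,\qquad\partial_s\gamma(Q(p),0)=v .$$
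Near this point, preference strictly increases in $s$. Since $C$ is open, there is also a constant $K$ such that, for small $\delta>0$,
$$Q(x)=c,\quad|x-\gamma(c,s)|\le\delta\quad\Longrightarrow\quad x\succ\gamma(c,s-K\delta).\tag{3}$$
For small $\eta>0$ and $Q(x)$ near $Q(p)$, define the *index at $p$* by
$$\varphi(x)=\sup\{s\in[-\eta,\eta]:x\succeq\gamma(Q(x),s)\},$$
where $\sup\emptyset=-\eta$. On each level, $x\succeq y$ implies $\varphi(x)\ge\varphi(y)$. Also, $\varphi(\gamma(c,s))=s$ for $|s|\le\eta$.

**Lemma A5.** *Let $p$ be regular and let $Y$ be a compact set of points forming proper chords with $p$. For all sufficiently small $\eta$, the index at $p$ is locally Lipschitz on a neighborhood of $Y$ in $\mathbb R^n$.*

*Proof.* Fix $y_0\in Y$. I show the following, with a uniform constant, for chords $(x,y)$ near $(p,y_0)$ and all $y'$ near $y_0$:

$(*)$ If $y\succeq x$, then $y'\succeq z$ for some $z$ on the level of $y'$ with $|z-x|=O(|y'-y|)$.

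Let $\pi$ be the projection along $p-y_0$ onto the tangent space at $p$. By properness, it maps the tangent space at $y_0$ isomorphically. Choose a basis $d_1,\dots,d_{n-1}$ of the latter with $\pi d_i\in C$.

By (F2), we can slide $(x,y)$ along its line to the level of $y'$, moving both ends by $O(|y'-y|)$. Within that level, $y'$ is reached in at most $n-1$ coordinate steps. Each has length $O(|y'-y|)$ and direction close to some $\pm d_i$. It suffices to treat one such step.

Fix a small $t\ne0$, positive for the direction $d_i$ and negative for $-d_i$. Put
$$w=y+t(x-y),\qquad\hat x=x+t(y-x).$$
By MI, $w\succeq\hat x$. For $y'$ close to $y$, the line through $w$ and $y'$ carries chords $(w,\hat z)$ and $(y',z)$. The points $\hat z,z$ depend smoothly on the data, and they equal $\hat x,x$ when $y'=y$. In particular, $|z-x|=O(|y'-y|)$.

We have $\hat x-w=-\frac{1-2t}{t}(y-w)$, and $\hat z$ stays on the level of $w$. So the derivative of $\hat z$ with respect to $y'$, at $y$ and in a tangent direction $d$, is
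$$-\frac{1-2t}{t}\,\hat\pi d,$$
where $\hat\pi$ projects along $x-y$ onto the tangent space at $\hat x$. This projection is close to $\pi$. Choosing first $|t|$ and then the neighborhoods small, we obtain $\hat x,\hat z\in V$ and $\hat x-\hat z\in C$. Hence $w\succeq\hat x\succ\hat z$, and (F2) gives $y'\succ z$. This proves $(*)$.

Cover $Y$ by finitely many such neighborhoods. For small $\eta$, we may apply $(*)$ with $x=\gamma(Q(y),s)$ whenever $y$ is near $Y$ and $-\eta\le s<\varphi(y)$. The resulting $z$ is within $O(|y'-y|)$ of $\gamma(Q(y'),s)$. By (3), $\varphi(y')\ge\varphi(y)-O(|y'-y|)$, which is trivial if $\varphi(y)=-\eta$. Now exchange $y$ and $y'$. ∎

Call $N$ points on a level $c$ *spanning* if they pairwise form proper chords and every quadratic function vanishing at them is a multiple of $Q-c$. Among tuples lying on a common level, which may vary, this is an open condition. The last step of the next proof is in the spirit of the lemma of tangents of Segre (1955).

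**Lemma A6.** *Let $\succeq$ be tame, with no indifferent patch. There do not exist a regular point $p$, a patch $P\ni p$ and smooth compact arcs $\Gamma_2,\dots,\Gamma_N$ in its level such that*

*(a) every point of each $\Gamma_j$ forms a proper chord with $p$;*

*(b) one end of each $\Gamma_j$ is strictly better than $P$ and the other is strictly worse;*

*(c) $(p,x_2,\dots,x_N)$ is spanning whenever each $x_j\in\Gamma_j$ is not an end.*

*Proof.* Suppose they exist, and let $\varphi$ be the index at $p$. For small $\eta$, it is locally Lipschitz near the arcs and takes the values $\pm\eta$ at the ends of each. The compact sets $Y_j=\{x\in\Gamma_j:|\varphi(x)|\le\eta/2\}$ contain no ends. So all tuples on a common level near $\{p\}\times Y_2\times\dots\times Y_N$ are spanning.

*Step 1: $\varphi$ is also Lipschitz near a point close to $p$.* Choose a regular $p'$ close to a zero of $\varphi$ on $\Gamma_2$. Then $z_1:=\gamma(Q(p'),\varphi(p'))$ is close to $p$ and forms a proper chord with $p'$. Construct $\gamma'$ and the index $\varphi'$ at $p'$. Take $\eta'$ so small that $\varphi'$ is Lipschitz near $z_1$ and $\gamma'$ stays where $\varphi$ is Lipschitz.

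The point $\gamma(Q(p'),s)$ is better than $p'$ for $s>\varphi(p')$ and worse for $s<\varphi(p')$. By continuity, $\varphi'(z_1)=0$. Any $x$ near $z_1$ is therefore ranked between the two points $\gamma'(Q(x),\varphi'(x)\pm\varepsilon)$ for all small $\varepsilon>0$. It follows that
$$\varphi(x)=\varphi\bigl(\gamma'(Q(x),\varphi'(x))\bigr),$$
which is Lipschitz in $x$.

*Step 2: points of differentiability.* Around each $\Gamma_j$, choose smooth coordinates $(c,b,w)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ with $c=Q$, in which $\Gamma_j$ is a $w$-curve with $b=0$. Choose such coordinates near $z_1$ too, with the curves $b=0$ given by $\gamma$.

If $p'$ was chosen close enough, there is an open interval $J\ni\varphi(p')$ with the following property. For all $(c,b)$ near $(Q(p'),0)$, the function $\varphi$ takes every value in $J$ on each of the $N$ corresponding $w$-curves, and any choice of one point per curve with value in $J$ is spanning.

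By the theorems of Rademacher and Fubini, we can fix $(c,b)$ so that $\varphi$, as a function on $\mathbb R^n$, is differentiable at almost every point of each curve. A Lipschitz function of one variable maps null sets, and the set where its derivative vanishes, to null sets. For almost every $s\in J$, we thus obtain a spanning tuple $x_1,\dots,x_N$ with $\varphi(x_j)=s$, where each $\nabla\varphi(x_j)$ exists and is not a multiple of $\nabla Q(x_j)$.

*Step 3: a symmetry.* For $i\ne j$ and small $|\tau|$, I claim that
$$\varphi(x_i+\tau(x_j-x_i))=\varphi(x_j+\tau(x_i-x_j)).$$
Suppose, say, that the left side is larger. By continuity and (F2), all nearby lines are strictly ranked in favor of the end towards $x_i$. Thus all $x$ near $x_i$ on its level satisfy $x\succ x_j$, and so $\varphi(x)\ge s$. Then $x_i$ is a local minimizer of $\varphi$ on its level, contrary to Step 2.

Define affine functions $h_i(x)=\langle\nabla\varphi(x_i),x-x_i\rangle$. Differentiating at $\tau=0$ gives
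$$h_i(x_j)=h_j(x_i)\quad\text{for all }i,j.\tag{4}$$

*Step 4: a second quadric.* A spanning tuple lies in no hyperplane. After relabeling, $x_1,\dots,x_{n+1}$ is an affine basis, with barycentric coordinates $\lambda_i$. Put $B(x,y)=\sum_{i=1}^{n+1}\lambda_i(x)h_i(y)$. By (4), for all $j,k\le N$,
$$B(x_j,x_k)=\sum_i\lambda_i(x_j)h_k(x_i)=h_k(x_j)=h_j(x_k).$$
As $B$ is affine in each argument, it is symmetric and $B(x_j,\cdot)=h_j$. The quadratic function $R(x)=B(x,x)$ therefore satisfies $R(x_j)=0$ and $\nabla R(x_j)=2\nabla\varphi(x_j)$. Since the tuple is spanning, $R$ is a multiple of $Q-c$. This contradicts Step 2. ∎

The planar case of Lemma A6 now yields tameness in all dimensions.

**Lemma A7.** *The preference $\succeq$ is tame for every $n\geq2$.*

*Proof.* Fix an upper set $U$ and a point $o$ of a patch. Choose a tangent basis $e_1,\dots,e_{n-1}$ at $o$ with all $Q_2(e_k)\ne0$, and put $e_n=\nabla Q(o)$. Let $D'\subseteq D$ be a small ball about $o$.

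Call a plane $\Pi$ meeting $D'$ *good* if the restriction of $Q$ to $\Pi\cap D'$ has no critical point and $Q_2$ is nonzero on the tangents of its level curves. If $D'$ is small, all planes meeting it that are nearly parallel to some $\operatorname{span}(e_k,e_n)$, $k<n$, are good. The preceding lemmata apply to $\Pi\cap D'$, with $2$ and $5$ in place of $n$ and $N$. There, all chords are proper and no three points of a level are collinear. Hence any five distinct points of a level are spanning.

*Step 1: a forbidden pattern.* On a compact level arc in a good section $\Pi\cap D'$, there is no sequence
$$A_1,\ b_1,\ A_2,\ b_2,\ A_3,\ b_3,\ A_4,\tag{5}$$
in this order, of open subarcs $A_l\subseteq U$ and points $b_l\notin U$.

Suppose there is. The section has no indifferent patch, since otherwise Lemma A2 and MI would make the whole arc indifferent. By Lemmata A3 and A4(a), each $A_l$ contains a point $y_l$ and an open subarc $P_l\prec y_l$. Let $y_k$ be a worst of the four points. Then $y_l\succ P_k\succ b_i$ for all $l,i$.

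Apply Lemma A4(c). We obtain a point $p$ that is regular in the section, and seven points in the same order on a nearby arc through $p$. They are alternately better and worse than a patch around $p$. At most one of the six subarcs between consecutive points contains $p$. Any four of the others contradict Lemma A6.

Reversing the preference shows that (5) is also impossible with $U$ and its complement exchanged.

*Step 2: induction.* Near $o$, the patch is a graph over a box in the coordinates $e_1,\dots,e_{n-1}$, and this graph lies in $D'$. Identify it with the box. Call a set *pure* if it lies in $U$ or in its complement. I show that every open $k$-dimensional box, with the coordinates after the $k$-th fixed, contains a pure box of the same dimension. The case $k=0$ is trivial, and $k=n-1$ is the lemma.

Write the box as $E\times I$, where $I$ is an interval, and choose $23$ points $t_i\in I$. By repeated use of the induction hypothesis, shrink $E$ until every wall $E\times\{t_i\}$ is pure. By symmetry, assume that twelve walls lie in $U$. Group them into four consecutive triples. If $E\times I$ contains no box lying in $U$, then the complement of $U$ is dense in it.

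For $z\in E$, the arc $\{z\}\times I$ lies in a plane parallel to $\operatorname{span}(e_k,e_n)$. Choose a point of this arc in each of the three gaps between the triples. These points are not collinear. Approximate them by points $b_1,b_2,b_3\notin U$ of $E\times I$.

The plane through the $b_i$ is close to the original one, so it is good, and the fixed coordinates are constant on it. It cuts out a nearby arc that crosses all twelve walls and passes through the $b_i$ in their gaps. The $b_i$ divide this arc into four parts, each containing three points of $U$ in its interior.

If every part contains a subarc in $U$, we obtain (5). If some part does not, Lemma A3 gives subarcs outside $U$ before, between and after its three points of $U$. This is (5) with the roles exchanged. Both cases contradict Step 1. ∎

*Proof of Theorem 1.* Statement (ii) implies MI, as noted in Section 2. It implies IQ by Proposition 1(a), applied to $|p|^2$ in the constant case.

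Conversely, assume (i). Let $D=\mathcal L^\circ$, and let $p_1,\dots,p_N$ and $Q$ be given by IQ. By (G1) and (G2), this tuple is spanning. Choose small neighborhoods $W_j$ of the $p_j$ such that every tuple in $\prod_jW_j$ on a common level is spanning. Take each $W_j$ to be a box in smooth coordinates that include $Q$. Put $G_j=W_j\cap\{Q=0\}$.

Suppose, for a contradiction, that no patch is indifferent. By Lemma A7, Lemmata A4 and A6 apply.

*Step 1: either every $G_j$ contains a patch strictly better than $p_1$, or every $G_j$ contains a strictly worse one.* Otherwise, Lemma A4(a) gives $i\neq j$ and open dense subsets $G_i'\subseteq G_i$ and $G_j'\subseteq G_j$ with $G_i'\prec p_1\prec G_j'$.

Let $m$ be the midpoint of $p_i,p_j$. For small $\tau>0$, put $x=m-\tau(p_j-p_i)$ and $y=m+\tau(p_j-p_i)$. By MI, $x\sim y$. Since $\nabla Q(m)\ne0$, their level contains a patch $A$ within distance $O(\tau^2)$ of $m$. For $z\in A$, both lines $xz$ and $zy$ are close to the line $p_ip_j$, with the same orientation.

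By transversality, the central projections from $x$ and from $y$ are local diffeomorphisms of $A$ into $G_i$ and into $G_j$. Their preimages of $G_i'$ and $G_j'$ are open and dense. So, for some $z\in A$, both lines meet both sets. By (F2), $x\prec z\prec y$, a contradiction.

*Step 2: some patch is indifferent.* Reversing the preference if necessary, assume that every $G_j$ contains a patch strictly better than $p_1$. By Lemma A4(a), $G_j$ contains a point $y_j$ and a patch $P_j$ with $y_j\succ P_j\succ p_j$. Relabel so that $y_1$ is a worst of the $y_j$. Then
$$y_j\succ P_1\succ p_j\qquad(j=2,\dots,N).$$
Lemma A4(c) yields a regular $p\in W_1$, a patch $P\ni p$, and two points on its level in each $W_j$, $j\geq2$, one strictly better and one strictly worse than $P$. Join these two points by a smooth arc in that level inside $W_j$. The arcs contradict Lemma A6. Hence some patch is indifferent.

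*Step 3: the representation.* By Lemma A2 and MI, there is $\sigma\in\{-1,0,1\}$ such that $\sigma Q$ ranks every pair in $\mathcal L$ whose midpoint lies in $D^*$.

Let $x\ne y$ in $\mathcal L$ be arbitrary. Shrinking the pair preserves its ranking and the sign of $Q(x)-Q(y)$. By (C2), we may thus assume that neither point maximizes or minimizes $Q$ on $\mathcal L$. As $D^*$ is connected and dense in $\mathcal L$, both values $Q(x)$ and $Q(y)$ are attained in $D^*$.

The critical points of $Q$ lie in a hyperplane. By (F1), we can therefore choose $x',y'\in D^*$ with $Q(x')=Q(x)$ and $Q(y')=Q(y)$ such that the midpoints of $xx'$, $yy'$ and $x'y'$ lie in $D^*$. Then $x\sim x'$ and $y\sim y'$, while $\sigma Q$ ranks $x'$ and $y'$. Hence $x\succeq y$ if and only if $\sigma Q(x)\ge\sigma Q(y)$. If $\sigma\neq0$, the function $\sigma Q$ is curved, which proves (ii) and the final assertion. ∎
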